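# BudgetFix Revisited: A Corrected Quality Guarantee with an Elementary Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

BudgetFix divides a budget $B$ among the three phases of a Find-Fix-Verify crowdsourcing workflow. Its main theorem bounds the error probability by $3e^{-(B-C_2)/C_1}$, where $C_1$ and $C_2$ do not depend on the crowd. We show that this theorem is false, so it has no proof at full strength. We then give a short, self-contained proof of a corrected version. For independent responses and finite answer sets, under the original assumptions and the further assumption that the true fix is the one most likely to be proposed, the error is at most $M(2C_1e^{-(B-C_2)/C_1})^\gamma$. Here $M$ counts candidates and $\gamma>0$ measures the reliability of the crowd. The published inequality holds as printed when every response is correct with probability at least $0.97$ and $C_1\le1$. Counterexamples show that the new assumption is needed, up to ties, and that both the exponent and the prefactor must change.

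**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Reliability, Theory

**Keywords:** crowdsourcing, find-fix-verify, error bounds, counterexamples

## 1. INTRODUCTION

Crowdsourcing systems often break a complex job into phases, each working on the output of the previous one. In the Find-Fix-Verify (FFV) workflow [3], workers locate a mistake, propose corrections, and vote on the proposals. Every response costs money, and a correct candidate that is discarded early cannot be recovered. A requester therefore needs to know how much accuracy a given budget buys.

Tran-Thanh, Huynh, Rosenfeld, Ramchurn and Jennings [8] designed BudgetFix to answer this question. Their main result, Theorem 4 of [8], asserts that under three assumptions on the workers its error probability satisfies

$$\mathrm{Err}\le \exp\Big\{-\frac{B-C_2}{C_1}+\ln 3\Big\}. \tag{1}$$

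The constants depend only on the prices and the tuning parameters. The argument passes through the Dvoretzky–Kiefer–Wolfowitz inequality, a theorem on multi-armed bandits, and a Lagrangian optimisation. The proof of the final statement is omitted.

Our aim was a simpler proof of (1). **That aim cannot be met, because (1) is false.** We prove a corrected theorem instead. The contributions are as follows.

- We prove that the error of BudgetFix decays exponentially in $B$ if, in addition to the original assumptions, the true fix is the most likely proposal (Theorem 2). The proof uses one random-walk lemma, a union bound and a substitution. It relies on no outside result.
- We recover (1) for crowds that are 97% reliable when $C_1\le1$ (Corollary 1). We also show that, after two small changes to the Verify phase, the true fix only needs a positive chance of being proposed (Corollary 2).
- We show that no algorithm satisfies (1) for all budgets and all admissible crowds (Theorem 3). Under the original assumptions alone, the error of BudgetFix can even tend to 1 (Theorem 4).

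Throughout, responses are independent and answer sets are finite. We also fill one gap in the description of the algorithm, the case of a single shortlisted position (Section 4.1.1).

Section 2 reviews earlier work and Section 3 gives the model. Section 4 proves the guarantee, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. RELATED WORK

**Budgeted Crowdsourcing.** FFV is due to Bernstein et al. [3]. Karger, Oh and Shah [5] give budget guarantees for labelling tasks with a single phase. The closest work is [8], from which we take the model, the algorithm and the budget split. Its authors later considered multiple workflows [9]. We know of no published proof or correction of (1).

**Successive Rejects.** BudgetFix eliminates candidates with the Successive Rejects (SR) rule of Audibert, Bubeck and Munos [1]. Their error exponent involves $H_2=\max_i i/\Delta_{(i)}^2$, where the $\Delta_{(i)}$ are the ordered gaps between the candidates' means. In [8], $H_2$ is replaced by the number of candidates, which loses the dependence on the gaps. Moreover, [1] ranks candidates by sample means, whereas BudgetFix adds counts from the previous phase.

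Barrier, Garivier and Stoltz [2] analyse SR through pairwise Chernoff exponents, as we do. Sharper analyses appear in [6, 12]. We give up sharpness for brevity, and use only a lower bound on the size of SR's first sample.

**Probabilistic Tools.** Lemma 1 is classical. It is a maximal form of Chernoff's bound [4], proved by a change of measure in the manner of Ville [10] and Wald [11]. Theorem 3(c) uses Le Cam's two-point method [7].

## 3. PROBLEM DEFINITION

### 3.1 The Find-Fix-Verify Workflow

A sentence has a finite set $X$ of positions and one mistake, at $x^t$. Let $Y$ be the finite set of possible corrections at $x^t$, and let $y^t\in Y$ be the true one. By adding answers of probability zero, we may assume $|X|,|Y|\ge2$.

**Find:** a worker names position $x$ with probability $p(x)$.

**Fix:** a worker who is shown $x$ proposes a correction with probability $f(x)$, and otherwise answers No-Fix. At $x^t$, the correction $y$ is proposed with probability $q(y)$.

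**Verify:** a worker accepts the pair $\langle x^t,y\rangle$ with probability $z(y)$.

No-Fix answers and rejections are called *negative* responses. All responses are independent. We may therefore draw an infinite i.i.d. sequence of responses to each possible question in advance, and let the algorithm read an initial segment of each. We write $\mathrm{Err}$ for the probability that it does not output $\langle x^t,y^t\rangle$.

### 3.2 The Budget Limited Case

Responses in the three phases have positive prices $c^X,c^Y,c^Z$, and the total cost may not exceed $B$. The assumptions of [8] are as follows, for all $x\ne x^t$ and $y\ne y^t$.

**Assumption 1:** $p(x^t)>p(x)$.

**Assumption 2:** $f(x^t)>\frac12>f(x)$.

**Assumption 3:** $z(y^t)>\frac12>z(y)$.

In [8], Assumption 3 also covers votes at wrong positions. Our upper bounds do not use those votes, and in our counterexamples they can be taken to be always correct.

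None of these assumptions says which corrections are proposed. We add the counterpart of Assumption 1.

**Assumption 4:** $q(y^t)>q(y)$ for all $y\ne y^t$.

## 4. THE BudgetFix GUARANTEE

We first bound the error for given numbers $N^X,N^Y,N^Z$ of micro-tasks (Section 4.1). We then substitute the numbers that BudgetFix chooses (Section 4.2).

The tuning parameters are $0<\varepsilon\le1$ and integers $K_{\max},L_{\max}\ge2$. With $v(K)=\frac12+\sum_{k=2}^K\frac1k$, put

$$W^X=\frac{\varepsilon^2}{2},\qquad W^Y=\frac1{v(K_{\max})K_{\max}},\qquad W^Z=\frac1{v(L_{\max})L_{\max}}.$$

Each of these is at most $\frac12$. Also put

$$m^Y=\lceil W^Y(N^Y-K_{\max})\rceil,\qquad m^Z=\lceil W^Z(N^Z-L_{\max})\rceil .$$

An allocation is *feasible* if $N^X,m^Y,m^Z\ge1$.

### 4.1 The Quality Control Procedure

#### 4.1.1 The Three Phases

For a candidate $u$, let $n(u)$ be its number of *nominations*, that is, the number of times it was named in the preceding phase. Let $F_m(u)$ be the number of negative responses among the first $m$ responses about $u$.

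Given $K\ge2$ candidates and $N$ requests, SR runs episodes $k=1,\dots,K-1$. In episode $k$ it brings every survivor up to

$$m=\Big\lceil\frac{N-K}{v(K)(K+1-k)}\Big\rceil$$

responses, and drops a survivor of lowest fitness

$$r(u)=1-\frac{F_m(u)}{n(u)+m}. \tag{2}$$

This is the fitness in Equations 6 and 9 of [8], rearranged. By the definition of $v$, at most $N$ requests are made. The phases are as follows, with ties broken in a fixed order.

- **Find.** Collect $N^X$ responses. Keep the positions whose frequency is within $\varepsilon$ of the highest, up to the $K_{\max}$ most nominated. Call this set $S$.
- **Fix.** Run SR on $S$ with $N^Y$ requests, obtaining $x^*$. Keep the corrections proposed at $x^*$, up to the $L_{\max}$ most nominated. Call this set $U$.
- **Verify.** Run SR on $U$ with $N^Z$ requests, and output $x^*$ with the surviving correction.

If $|S|=1$, the text of [8] prescribes no episodes and hence collects no corrections. In that case we give the lone position all $N^Y$ requests. We do not consider the optional budget saving variant of [8].

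For a feasible allocation we need only one property of the schedule, which follows from the formula for $m$. *The position $x^*$ receives at least $m^Y$ responses, every comparison in Fix has $m\ge m^Y$, and every comparison in Verify has $m\ge m^Z$.*

#### 4.1.2 One Lemma for All Phases

A *race* is a random walk $T_m$, started at 0, whose i.i.d. steps are $+1$, $-1$ and $0$ with probabilities $a$, $b$ and $1-a-b$, where $a>b$. Define

$$\rho=1-(\sqrt a-\sqrt b)^2=1-a-b+2\sqrt{ab}<1 .$$

The race is *won from $n$* if $T_m>0$ for all $m\ge n$.

**LEMMA 1.** *For every integer $n\ge1$, a race fails to be won from $n$ with probability at most $\rho^n$.*

PROOF. If $\rho=0$, then $a=1$ and the claim is clear. Otherwise let $Q$ be the law of the symmetric walk whose steps $+1,-1,0$ have probabilities $\sqrt{ab}/\rho$, $\sqrt{ab}/\rho$ and $(1-a-b)/\rho$.

Consider the finite paths that end at the first time $m\ge n$ with $T_m\le0$. Such a path has $i$ steps up and $d\ge i$ steps down, so $a^ib^d\le(\sqrt{ab})^{i+d}$. Its probability is therefore at most $\rho^mQ(\text{path})\le\rho^nQ(\text{path})$. No such path extends another, so their $Q$-probabilities sum to at most 1. □

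The true candidate runs two kinds of race against a rival.

- In a *nomination race*, $T_m$ is its lead in nominations after $m$ responses. Here $(a,b)$ is $(p(x^t),p(x))$ or $(q(y^t),q(y))$.
- In a *vote race*, $T_m=F_m(\text{rival})-F_m(\text{true})$. Here $(a,b)=(\mu(1-\mu'),\,\mu'(1-\mu))$, where $(\mu,\mu')$ is $(f(x^t),f(x))$ or $(z(y^t),z(y))$. Note that $a-b=\mu-\mu'$.

Assumptions 1–4 give $a>b$ in every case. Let $\rho_X$ and $\rho_U$ be the largest values of $\rho$ in the nomination races for positions and for corrections, respectively. Let $\rho_Y$ and $\rho_Z$ be the largest values in the vote races of Fix and of Verify.

#### 4.1.3 The Error Bound

**THEOREM 1.** *Under Assumptions 1–4, every feasible allocation satisfies*

$$\mathrm{Err}\le(|X|-1)\rho_X^{N^X}+(K_{\max}-1)\rho_Y^{m^Y}+(|Y|-1)\rho_U^{m^Y}+(L_{\max}-1)\rho_Z^{m^Z}.$$

PROOF. The most nominated candidate is always kept. By (2), a candidate with at least as many nominations as a rival, and fewer negative responses, has strictly higher fitness. Hence the output is correct if the following four conditions hold.

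1. $x^t$ wins, from $N^X$, its nomination race against every other position. Then it is the most nominated position and lies in $S$.
2. $x^t$ wins, from $m^Y$, its vote race against every other member of $S$. Then it is never dropped, so $x^*=x^t$.
3. $y^t$ wins, from $m^Y$, its nomination race against every other correction. Then it is the most nominated correction and lies in $U$.
4. $y^t$ wins, from $m^Z$, its vote race against every other member of $U$. Then it is never dropped.

By Lemma 1 and a union bound, the probability that condition $i$ is the first to fail is at most the $i$th term. For conditions 1 and 3, apply the lemma unconditionally to the sequences drawn in advance. For conditions 2 and 4, first condition on the response sequences of the earlier phases. This fixes $S$, respectively $U$, and leaves the law of the vote races unchanged. □

Lemma 1 covers all $m\ge n$ at once. For this reason neither the number of episodes nor the stopping point of SR enters the proof.

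### 4.2 The Number of Micro-Tasks per Phase

With $j$ ranging over $\{X,Y,Z\}$, the constants of [8] are

$$V^X=\ln2,\qquad V^Y=W^YK_{\max}+\ln\binom{K_{\max}}2,\qquad V^Z=W^ZL_{\max}+\ln\binom{L_{\max}}2,$$

$$C_1=\sum_j\frac{c^j}{W^j},\qquad C_2=\sum_j\frac{c^j}{W^j}\Big(V^j+\ln\frac{W^j}{c^j}\Big).$$

Write $\beta=(B-C_2)/C_1$, so that (1) reads $\mathrm{Err}\le3e^{-\beta}$. BudgetFix sets

$$N^j=\Big\lfloor\frac{\beta+V^j+\ln(W^j/c^j)}{W^j}\Big\rfloor. \tag{3}$$

Then $\sum_jc^jN^j\le C_1\beta+C_2=B$. We use (3) only by substitution, so no optimisation is needed.

**THEOREM 2.** *Suppose that Assumptions 1–4 hold. Let $\gamma>0$ satisfy $\rho_X\le e^{-\gamma W^X}$ and $\rho_Y,\rho_U,\rho_Z\le e^{-\gamma}$, and let $M=|X|+|Y|+K_{\max}+L_{\max}$. Then for every budget $B$, BudgetFix satisfies*

$$\mathrm{Err}\le M\big(2C_1e^{-\beta}\big)^{\gamma}=\exp\Big\{-\gamma\,\frac{B-C_2}{C_1}+\gamma\ln(2C_1)+\ln M\Big\}.$$

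PROOF. Rounding in (3) loses less than 1, and $W^j\le\frac12$. Hence

$$e^{V^j-W^jN^j}\le\sqrt e\,\frac{c^j}{W^j}\,e^{-\beta}. \tag{4}$$

By the definitions, the three left-hand sides are at least

$$2e^{-W^XN^X},\qquad\binom{K_{\max}}2e^{-m^Y},\qquad\binom{L_{\max}}2e^{-m^Z}. \tag{5}$$

So each of $e^{-W^XN^X}$, $e^{-m^Y}$ and $e^{-m^Z}$ is at most $2C_1e^{-\beta}$. If the allocation is infeasible, one of them is at least 1 and the claim is trivial. Otherwise every power of a $\rho$ in Theorem 1 is at most $(2C_1e^{-\beta})^\gamma$, and the coefficients sum to less than $M$. □

A suitable $\gamma$ always exists. Let $\Delta>0$ be the smallest of the gaps $p(x^t)-p(x)$, $f(x^t)-f(x)$, $q(y^t)-q(y)$ and $z(y^t)-z(y)$. Every race has $a-b\ge\Delta$ and $(\sqrt a+\sqrt b)^2\le2$, so $\rho\le1-\Delta^2/2$. Thus $\gamma=\Delta^2/2$ works.

For reliable crowds, the same proof gives the published exponent.

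**COROLLARY 1.** *Suppose that $p(x^t),q(y^t),z(y^t)\ge0.97$, and that $f(x),z(y)\le0.03$ for all $x\ne x^t$ and $y\ne y^t$. Then $\mathrm{Err}\le3C_1e^{-\beta}$. In particular, (1) holds if also $C_1\le1$.*

PROOF. As above, an infeasible allocation makes the claim trivial. In conditions 1 and 3 of Theorem 1, pool all wrong candidates into one rival. This removes the factors $|X|-1$ and $|Y|-1$. The pooled races have $\rho\le1-(\sqrt{0.97}-\sqrt{0.03})^2<e^{-1}$.

Since $f(x^t)\ge q(y^t)$, all vote races have $a\ge0.97^2$ and $b\le0.03^2$, so $\rho\le1-0.94^2<e^{-2}$. Using $m^Y\ge1$, then (5) and (4), we obtain

$$\begin{aligned}\mathrm{Err}&\le e^{-N^X}+\Big(\frac{K_{\max}-1}{e}+1\Big)e^{-m^Y}+(L_{\max}-1)e^{-m^Z}\\&\le\Big(1+\frac1e\Big)\sum_je^{V^j-W^jN^j}\le\Big(1+\frac1e\Big)\sqrt e\,C_1e^{-\beta}<3C_1e^{-\beta}.\qquad\square\end{aligned}$$

For example, the dollar prices $(0.06,0.08,0.04)$ used in [8] give $C_1\le0.6$ when $\varepsilon=1$ and $K_{\max},L_{\max}\le3$.

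Assumption 4 can be traded for a change to the algorithm.

**COROLLARY 2.** *Suppose that Assumptions 1–3 hold and $q(y^t)>0$. Take $L_{\max}\ge|Y|$, and set $n(y)=0$ in the fitness used by Verify. Then the bound of Theorem 2 holds with $\rho_U=1-q(y^t)$.*

PROOF. In condition 3, let $y^t$ race a single dummy rival that is never nominated, so that $(a,b)=(q(y^t),0)$. If it wins, then $y^t$ has been proposed, and it lies in $U$ because no proposal is cut. In condition 4, the denominators in (2) are now equal. The rest of the proof is unchanged. □

The condition $q(y^t)>0$ is necessary for any algorithm that outputs a proposed correction.

## 5. EVALUATION OF THE PUBLISHED BOUND

Theorem 2 differs from (1) in its prefactor, its exponent and its assumptions. We now show that a change is needed in each.

### 5.1 Cost versus Accuracy

**THEOREM 3.** *The bound (1) is false, even under Assumptions 1–4. More precisely:*

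*(a) For any crowd with $q(y^t)<1$ and any feasible allocation (3), BudgetFix violates (1) once money is expressed in a small enough unit.*

*(b) For any prices, parameters and $\gamma>0$, there is a fixed crowd satisfying Assumptions 1–4 for which BudgetFix has $\mathrm{Err}\cdot e^{\gamma\beta}\to\infty$ as $B\to\infty$.*

*(c) For any algorithm that respects the budget, any $B$ and any $\delta>0$, there is a crowd satisfying Assumptions 1–4 for which $\mathrm{Err}\ge\frac12-\delta$.*

PROOF. BudgetFix fails if none of the first $N^Y$ Fix responses at $x^t$ is $y^t$. Hence

$$\mathrm{Err}\ge(1-q(y^t))^{N^Y}. \tag{6}$$

(a) Multiply $B$ and all prices by $\lambda$. Then $C_1$ becomes $\lambda C_1$ and $C_2$ becomes $\lambda(C_2-C_1\ln\lambda)$, so $\beta$ becomes $\beta+\ln\lambda$. The allocation (3) is unchanged. So is the error, which is positive by (6). But the right-hand side of (1) is divided by $\lambda$, which may be arbitrarily large.

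(b) Choose $q(y^t)>0$ so small that $-\ln(1-q(y^t))<\gamma W^Y$. Spread the remaining probability evenly over enough wrong corrections for Assumption 4 to hold, and make the responses to all other questions always correct. Since $N^Y=\beta/W^Y+O(1)$, the claim follows from (6).

(c) Let $Y=\{y_1,y_2\}$ and $0<\eta<\frac12$. In instance $i\in\{1,2\}$ the true fix is $y_i$. Set $q(y_i)=z(y_i)=\frac12+\eta$, and set both probabilities to $\frac12-\eta$ for the other correction. The responses to all other questions are always correct and are the same in both instances. Assumptions 1–4 hold.

The algorithm makes at most $R=B/\min_jc^j$ requests. Run it on both instances with the same internal randomness, and couple the responses to each request so that they differ with probability at most $2\eta$. With probability at least $1-2\eta R$ the two runs coincide, and then at least one of them is wrong. So one instance has $\mathrm{Err}\ge\frac12-\eta R$. Now take $\eta$ small. □

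The failure occurs in a configuration tested in [8]. With the dollar prices above, $B=2.50$, $\varepsilon=1$ and $K_{\max}=L_{\max}=2$, we have $C_1=0.36$ and $C_2\approx1.073$. The bound (1) then promises an error below $0.06$, while part (c) gives an admissible crowd with error above $0.49$.

### 5.2 A Popular Wrong Fix

One might hope that Assumptions 1–3 still give exponential decay for BudgetFix, at a rate that depends on the crowd. They do not.

**THEOREM 4.** *Fix the prices, the parameters, and any Find and Fix distributions with $q(y')>q(y^t)$ for some $y'\in Y$. There are Verify distributions satisfying Assumption 3 for which BudgetFix has $\mathrm{Err}\to1$ as $B\to\infty$.*

PROOF. By (3), $m^Y=\beta+O(1)$ and $N^Z=\beta/W^Z+O(1)$. So for large $B$ we have $m^Y\ge\kappa N^Z$, where $\kappa=W^Z/2$. Choose $0<\eta<\frac12$ such that

$$\theta:=\frac{1+2\eta}{1-2\eta}\cdot\frac{1+\kappa q(y^t)}{1+\kappa q(y')}<1 .$$

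Set $z(y^t)=\frac12+\eta$, and $z(y)=\frac12-\eta$ for all other $y$.

Use the same response sequences for every $B$. By the strong law of large numbers, almost surely all their running frequencies converge to the corresponding probabilities. Fix such an outcome.

If $x^*\ne x^t$, the output is wrong. Otherwise $x^t$ has received $h\ge m^Y$ Fix responses, and every Verify comparison has $m^Z\le m\le N^Z$. Thus $h/m\ge\kappa$, and both $h$ and $m$ tend to infinity with $B$. For all large $B$, uniformly over such $h$ and $m$, we have $n(y')>n(y^t)$ and

$$\frac{1-r(y')}{1-r(y^t)}=(1+o(1))\,\frac{1+2\eta}{1-2\eta}\cdot\frac{1+q(y^t)h/m}{1+q(y')h/m}\le(1+o(1))\,\theta<1 .$$

So $y'$ lies in $U$ whenever $y^t$ does, and it cannot be dropped while $y^t$ survives. Almost surely, therefore, the output is wrong for all large $B$. Bounded convergence gives $\mathrm{Err}\to1$. □

Thus, apart from ties, Assumption 4 is exactly the condition on $q$ under which the error vanishes for every crowd satisfying Assumptions 1–3.

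## 6. CONCLUSIONS

The published guarantee for BudgetFix is false, and we have proved a corrected one. Under the original assumptions, and provided that the true fix is the most likely proposal, the error decays exponentially in the budget at a rate that depends on the crowd. The proof treats every phase as a race between the true candidate and its rivals, and one lemma bounds all the races. Our counterexamples concern the theoretical guarantee only, and do not affect the experimental findings of [8].

We have not optimised $\gamma$ or $M$. The allocation (3) also ignores the crowd's gaps, and it would be useful to find an allocation that adapts to them as responses arrive.

## 7. REFERENCES

[1] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. *COLT*, pages 41–53, 2010.

[2] A. Barrier, A. Garivier, and G. Stoltz. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. *ALT*, 2023. arXiv:2210.00895.

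[3] M. S. Bernstein, G. Little, R. C. Miller, B. Hartmann, M. S. Ackerman, D. R. Karger, D. Crowell, and K. Panovich. Soylent: a word processor with a crowd inside. *UIST*, pages 313–322, 2010.

[4] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

[5] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. arXiv:1110.3564, 2011.

[6] M. Khair and J. Komiyama. Rethinking Successive Rejects algorithms. arXiv:2610.22051, 2026.

[7] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1):38–53, 1973.

[8] L. Tran-Thanh, T. D. Huynh, A. Rosenfeld, S. Ramchurn, and N. R. Jennings. BudgetFix: budget limited crowdsourcing for interdependent task allocation with quality guarantees. *AAMAS*, 2014.

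[9] L. Tran-Thanh, T. D. Huynh, A. Rosenfeld, S. D. Ramchurn, and N. R. Jennings. Crowdsourcing complex workflows under budget constraints. *AAAI*, pages 1298–1304, 2015.

[10] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[11] A. Wald. On cumulative sums of random variables. *Annals of Mathematical Statistics*, 15(3):283–296, 1944.

[12] P.-A. Wang, R.-C. Tzeng, and A. Proutiere. Best arm identification with fixed budget: a large deviation perspective. arXiv:2312.12137, 2023.
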